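# Exact Dimensionality Reduction: Nash embeddings with nearly Lipschitz derivative in linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nash showed that a closed smooth Riemannian manifold of dimension $d$ embeds isometrically in $O(d)$ dimensions by a $C^1$ map, and in $O(d^2)$ dimensions by a smooth one. A smooth isometric embedding distorts a short distance $t$ by a factor $1+O(t^2)$, while the $C^1$ theorem gives no rate. We ask how much of the quadratic rate is lost in linear dimension.

We show that for every integer $m\ge1$ there is an isometric embedding in dimension $144md$ whose distortion at small distances $t$ is
$$1+t^2\exp\big(O(\log^{1/(m+1)}(1/t))\big),$$
where the implied constant depends on the manifold and on $m$. Thus linear dimension suffices for a loss of $\exp(\log^\gamma(1/t))$, for any fixed $\gamma>0$. Some loss is unavoidable: for a generic metric, every map into fewer than $d(d-1)/6$ dimensions has distortion $1+\Omega(t^2\log(1/t))$.

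The main tool is a local dimension reduction that makes no error in the induced metric.

## 1 Introduction

The Johnson-Lindenstrauss lemma [10] pays for accuracy with dimension. For data on a manifold, Nash's $C^1$ embedding theorem [14] suggests that at small scales this payment should be unnecessary, since $O(d)$ dimensions suffice to preserve the length of every curve.

Bartal, Recht and Schulman [2] took Nash's theorem as the model for a local version of the lemma. Their embedding of a finite set has dimension $O(\epsilon^{-2}\log k)$. Measured in units of a core radius of the $k$-point neighborhood, a distance $t\le1$ is distorted by $1+O(\epsilon+t^2)$. The term $t^2$ is the ordinary effect of curvature. The term $\epsilon$ is a floor, and lowering it raises the dimension.

We study what happens, for manifolds, when there is no floor. We look for one map, in dimension linear in $d$, that is as accurate as possible at all small scales.

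### 1.1 Local Distortion in Linear Dimension

Let $(M,g)$ be a closed smooth Riemannian manifold of dimension $d$. The *local distortion* of a map $\Phi:M\to\mathbb R^N$ is
$$\varepsilon_\Phi(t)=\sup_{0<d_g(x,y)\le t}\left|\frac{|\Phi(x)-\Phi(y)|}{d_g(x,y)}-1\right|.$$
If $M$ is a smooth submanifold of Euclidean space, using the ambient distance changes the ratio by $O(t^2)$, which affects neither of our bounds.

Random projections [1], and Verma's embeddings by Nash twists [18], preserve lengths only up to a fixed error. Nash's smooth theorem [15] gives $\varepsilon_\Phi(t)=O(t^2)$ in quadratic dimension.

An isometric embedding of class $C^{1,\alpha}$ gives $O(t^{2\alpha})$, and such embeddings have been studied extensively [6]. Källén [11] reached every $\alpha<1$ in dimension $O(d^3)$. Cao, Hirsch, Inauen and Lewicka [4] did so for domains in dimension $d(d+1)/2+1$. In low dimension the exponents are much smaller. Cao and Székelyhidi [5] obtain $\alpha<1/(d+2)$ in $\mathbb R^{2d}$, and Inauen [8] obtains $\alpha<1/(2d-1)$ in codimension one. Other codimensions are treated in [9, 13]. We know of no published result in linear dimension whose exponent stays bounded away from zero.

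We show that the price of linear dimension is far too small to be seen by Hölder exponents. For all small $t$:

- In dimension $144md$ there is an isometric embedding with $\varepsilon_\Phi(t)\le t^2\exp(C\log^{1/(m+1)}(1/t))$ (Theorem 2).
- For an open and dense set of metrics, every map into dimension less than $d(d-1)/6$ has $\varepsilon_\Phi(t)\ge c\,t^2\log(1/t)$ (Theorem 3).

In the language of [2], a single map has distortion $1+\epsilon$ on neighborhoods of radius $\sqrt\epsilon\,\exp(-O(\log^{1/(m+1)}(1/\epsilon)))$, for all small $\epsilon$. For a generic metric, below dimension $d(d-1)/6$, the radius is $O(\sqrt{\epsilon/\log(1/\epsilon)})$.

The dimension depends only on $d$ and $m$, but the constants $C,c$ depend on the manifold. The dimension improves on that of the smooth theorem when $d$ is large compared with $m$. The two bounds do not match, and we leave open whether a polylogarithmic loss is possible in linear dimension.

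### 1.2 Exact Local Dimension Reduction

Our main tool replaces the number of coordinates of a map by its *local rank*, the dimension that its values span on a small cube. As in [2], we partition space into clusters, choose directions separately in each cluster, and let amplitudes vanish at cluster boundaries. There, smoothing the amplitudes causes a small error. Here it causes none. A *bending device* moves a coordinate isometrically into auxiliary coordinates while it crosses a boundary. The auxiliary coordinates are carried by Nash's trigonometric device, whose smoothing error does not depend on the data and is subtracted in advance.

This allows dimensions to be reused. We interpolate the current embedding on a fine mesh, which lowers its local rank to $O(d)$, and repair its metric exactly. The second derivatives grow by a constant factor, and all but $O(d)$ dimensions become free. In the free dimensions we run the whole construction recursively.

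The levels of the recursion behave like the digits of a counter. If second derivatives may be as large as $e^{q}$, each level can be reset about $q$ times, and $m$ levels reach accuracy $\exp(-\Omega(q^{m+1}))$.

### 1.3 Structure of the Paper

Section 2 describes the partitions and the interpolation scheme. The exact reduction (Theorem 1) is proved in Section 3, and is applied to manifolds in Section 4. Section 5 gives the lower bound. Two technical lemmas are proved in the appendices.

## 2 Preliminaries

For maps $f,f':\mathbb R^n\to\mathbb R^k$ write
$$[f,f']=\tfrac12(\nabla f^{T}\nabla f'+\nabla f'^{T}\nabla f),\qquad [f]=[f,f].$$
Thus $[f]$ is the metric induced by $f$. It adds under direct sums, and the identity map induces $I$. We write $\|\cdot\|$ for the supremum norm, using the operator norm for matrices. "Periodic" means $\mathbb Z^n$-periodic. The *rank* of a family of functions on a set is the dimension of the span of their restrictions.

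For a $C^1$ map $u$, with $F(s)=\nabla u(x+sv)v$, we have
$$|u(x+v)-u(x)|^2=\int_0^1\langle[u](x+sv)v,v\rangle\,ds-\frac12\int_0^1\!\!\int_0^1|F(s)-F(s')|^2\,ds\,ds'.\tag{1}$$

### 2.1 Partitions

**Definition 1 (Cover).** A *cover* is a finite ordered list of open axis-parallel boxes, with sides shorter than $1/4$, whose integer translates cover $\mathbb R^n$. We also call these translates boxes of the cover. Assigning each point to the first box containing it partitions $\mathbb R^n$ into *clusters*.

Let $\Lambda\subset\mathbb R/\mathbb Z$ be the set of endpoints of the sides of the boxes. The *grid* of the cover is $G=\{x:x_i\in\Lambda\text{ for some }i\}$. Its *$\tau$-wall* is $\{x:\operatorname{dist}(x_i,\Lambda)\le5\tau\text{ for some }i\}$. All cluster boundaries lie in the grid.

**Definition 2 (Refining Sequence).** The *gap* of covers $\mathcal B_1,\dots,\mathcal B_j$ is the least distance between two points of $\Lambda_1\cup\dots\cup\Lambda_j$. A box is *small* for these covers if its sides are shorter than half their gap.

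A sequence of covers is *refining* if all endpoints of all listed boxes are distinct modulo 1, and the boxes of each cover are small for the preceding covers. A width $\tau$ is *admissible* if $30\tau$ is less than the gap of the sequence.

A refining sequence can always be extended by a cover with arbitrarily small boxes: take a fine cover and enlarge its boxes slightly to make the endpoints distinct.

**Lemma 3.** *Let $\mathcal B_1,\dots,\mathcal B_j$ be refining, let $\tau$ be admissible, and let $Q$ be a small box.*

*a. $Q$ meets the $\tau$-walls of at most $n$ of the covers.*

*b. If $Q$ meets $t_l$ clusters of $\mathcal B_l$, then $\sum_l(t_l-1)\le n$.*

*Proof.* Each of the $n$ sides of $Q$ comes within $5\tau$ of at most one endpoint. This gives (a).

The clusters of $\mathcal B_l$ that meet $Q$ come from distinct listed boxes, because all sides are shorter than $1/4$. For each of these boxes except the last, $Q$ contains a point inside it and a point outside it. So some side of $Q$ contains one of its endpoints. The endpoints are all distinct, which gives (b). □

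### 2.2 Partitions of Unity and Interpolation

Fix a refining sequence of $p=(n+1)(4n+1)$ covers and an admissible $\tau$. Divide the sequence into *blocks* $0,1,\dots,4n$ of $n+1$ consecutive covers. The use of $n+1$ mutually shifted grids is classical in dimension theory [16].

Let $\psi_j:\mathbb R/\mathbb Z\to[0,1]$ be smooth, equal to 1 within distance $\tau$ of $\Lambda_j$ and to 0 beyond distance $2\tau$. Let $\Theta$ be smooth, equal to 0 on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Define
$$\theta_j=\Theta\Big(\sum_i\psi_j(x_i)\Big),\qquad \rho_j=\prod_{l}\sin\theta_l,\qquad \chi_j=\rho_j\cos\theta_j,$$
where $l$ runs over the indices before $j$ in its block.

**Lemma 4.** *The function $\chi_j$ vanishes near $G_j$, and $\sum\chi_j^2=1$ over each block. If a set meets the walls of $\nu$ covers in an initial segment of a block, then at most $\nu+1$ functions $\chi_j$ of that segment are nonzero on the set.*

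*Proof.* Near $G_j$ we have $\theta_j=\pi/2$. Off the wall of $\mathcal B_j$ we have $\theta_j=0$, and then $\rho_l=\chi_l=0$ for all later $l$ in the block. The sum over a block equals $1-\prod\sin^2\theta_j$. By Lemma 3(a), at every point one of the $n+1$ factors is zero. □

For a cluster $P$ of $\mathcal B_j$, let $x_P$ be the center of its box, and let $\beta_P=1_P\chi_j^2$. This is a smooth function. Put
$$y=\sum_{P\text{ in block }0}\beta_Px_P,\qquad \xi=x-y.$$
The map $\xi$ is periodic. Our *interpolation system* $(\phi_a,x_a)$ consists of the following pairs of a function and a node:

- $(\beta_P,x_P)$, for $P$ in block 0;
- $(\xi_i\beta_P,\,x_P+e_i)$ and $(-\xi_i\beta_P,\,x_P)$, for $P$ in block $i$, $1\le i\le n$.

By construction $\sum_a\phi_a=1$ and $\sum_a\phi_ax_a=x$. Since $\sum_a\nabla\phi_a=0$, any vectors $c_a$ satisfy
$$\Big[\sum_a\phi_ac_a\Big]=-\frac12\sum_{a,b}|c_a-c_b|^2\,[\phi_a,\phi_b].\tag{2}$$
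Only *adjacent* pairs, those whose supports meet, contribute to such a sum.

On a box that is small for blocks $0,\dots,n$, at most $2n+1$ functions $\chi_j$ of these blocks are nonzero, by Lemmas 3(a) and 4. Lemma 3(b) then shows that on such a box
$$\operatorname{rank}\{\phi_a\}\le3n+1.\tag{3}$$

## 3 Exact Local Dimension Reduction

The next theorem adds a prescribed tensor to the metric of an interpolated map $U$. The map $U$ may already use every coordinate of $\mathbb R^N$.

**Theorem 1.** *For $n\ge1$ and $k\ge0$ there are $\eta,C>0$ with the following property. Suppose that $N\ge k+70n$ and that we are given*

- *a map $U=\sum_a\phi_ac_a$, with arbitrary $c_a\in\mathbb R^N$;*
- *real numbers $K_{ab}$ with $|K_{ab}|\le\eta$, for the adjacent pairs;*
- *a smooth map $w:\mathbb R^n\to\mathbb R^k$ with $\|w\|_{C^2}\le\eta$.*

*Then there is a smooth $W:\mathbb R^n\to\mathbb R^N$ with $\|W\|_{C^2}\le C$ and*
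$$[U+W]=[U]+I+\sum_{a,b}K_{ab}[\phi_a,\phi_b]+[w].\tag{4}$$

**Analysis Overview.** We first realize the required tensor, up to known terms, by a map with many coordinates but local rank $k+O(n)$. The bending device then makes each coordinate vanish near the grid of its own cover. After that, each coordinate can be assigned a direction of $\mathbb R^N$ separately on each cluster. Low local rank lets us choose this direction orthogonal to everything placed earlier.

### 3.1 Sums of Squares of Low Rank

Let $\Delta$ bound the number of indices adjacent to any one index.

**Lemma 5.** *If $|K_{ab}|\le1/\Delta$, then*
$$\sum_a[\phi_a]+\sum_{a,b}K_{ab}[\phi_a,\phi_b]=[Z],$$
*where the number of components of $Z$ does not depend on $K$, and each has the form $\sum_a\lambda_a\phi_a$ with $|\lambda_a|\le2$. The same holds for any subfamily of the $\phi_a$ invariant under integer translations. If $K$ is invariant as well, then $Z$ is periodic.*

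*Proof.* Taking the sign to be that of $K_{ab}$, we have
$$K_{ab}[\phi_a,\phi_b]=\tfrac12|K_{ab}|\big([\phi_a\pm\phi_b]-[\phi_a]-[\phi_b]\big).$$
The negative terms remove at most one copy of each $[\phi_a]$. So the tensor is a nonnegative combination of the terms $[\phi_a]$ and $[\phi_a\pm\phi_b]$. Terms whose indices differ by an integer translation have disjoint supports, so their functions can be added into one component. There are finitely many translation classes. □

**Lemma 6.** *There are $A,r_0>0$ and a smooth map $\Psi$ into some Euclidean space, bounded together with all its derivatives, such that*
$$[\Psi]+\sum_a[\phi_a]+\sum_{j\text{ in blocks }n+1,\dots,4n}[\chi_j]=A\,I.$$
*The components of $\Psi$ have rank at most $50n$ on every cube of side $r_0$.*

The proof appears in Appendix A.

### 3.2 The Bending Device

**Lemma 7.** *Extend the refining sequence by covers $\mathcal B_{p+1},\dots,\mathcal B_{p+T}$, and let $\tau'$ be admissible for the extended sequence. For every smooth $z:\mathbb R^n\to[-\tau',\tau']^T$ there are smooth maps $b:\mathbb R^n\to[-\tau',\tau']^T$ and $D:\mathbb R^n\to\mathbb R^{3n}$ such that:*

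*a. $[b]+[D]=I+[z]$.*

*b. The component $b_l$ vanishes near $G_{p+l}$, and equals $z_l$ off the $\tau'$-wall of $\mathcal B_{p+l}$.*

*c. The first and second derivatives of $b$ and $D$ are bounded in terms of $\|z\|_{C^2}$, the covers and $\tau'$.*

*Proof.* Let $\Lambda'=\bigcup_l\Lambda_{p+l}$. Choose a smooth unit-speed curve $\gamma:\mathbb R\to\mathbb R^2$ whose velocity is periodic, equals $(0,1)$ within distance $2\tau'$ of $\Lambda'$, and equals $(1,0)$ at distance at least $3\tau'$. For $|v|\le\tau'$ put
$$\gamma^\pm(s,v)=\tfrac12\big(\gamma(s+v)\pm\gamma(s-v)\big).$$
The parallelogram law gives
$$[\gamma^+]+[\gamma^-]=\tfrac12\big([s+v]+[s-v]\big)=[s]+[v].\tag{5}$$
The first component of $\gamma^-$ satisfies $|\gamma_1^-(s,v)|\le|v|$, and it vanishes when $\operatorname{dist}(s,\Lambda')\le\tau'$. When $\operatorname{dist}(s,\Lambda')\ge4\tau'$, we have $\gamma^-=(v,0)$ and $\gamma^+=\gamma(s)$.

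Start with $b^0=z$ and treat the directions $i=1,\dots,n$ in turn. There is at most one $l$ with $\operatorname{dist}(x_i,\Lambda_{p+l})<5\tau'$. Where such an $l$ exists, put
$$b^i_l=\gamma_1^-(x_i,b_l^{i-1}),\qquad D^i=(\gamma^+,\gamma_2^-)(x_i,b_l^{i-1})\in\mathbb R^3,$$
and leave the other components of $b^{i-1}$ unchanged. Elsewhere put $b^i=b^{i-1}$ and $D^i=(\gamma(x_i),0)$. The two formulas agree at distances between $4\tau'$ and $5\tau'$, so the maps are smooth. By (5),
$$[b^i]+[D^i]=[b^{i-1}]+[x_i].$$

Take $b=b^n$ and $D=(D^1,\dots,D^n)$. Summing over $i$ gives (a). A zero created at one step is preserved by later steps, which gives (b). Part (c) follows from the chain rule. □

### 3.3 Proof of Theorem 1

**The coordinates.** Let $T$ be the total number of components of $\Psi$, $Z$ and $w$. Extend the refining sequence by $T$ covers whose boxes have sides less than $r_0$, and fix an admissible $\tau'$.

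Choose $\mu>0$ so that $\mu\|\Psi\|\le\tau'$, and $\mu\|Z\|\le\tau'$ for every $Z$ arising in Lemma 5. Let $\kappa=(1+\mu^2A)^{1/2}$. Choose $\eta$ so that $\kappa\eta\le\tau'$ and $\kappa^2\mu^{-2}\eta\le1/\Delta$.

Let $Z$ be given by Lemma 5 for the coefficients $\kappa^2\mu^{-2}K_{ab}$. Apply Lemma 7 to $z=(\mu\Psi,\mu Z,\kappa w)$, obtaining $b$ and $D$. Define maps into $\mathbb R^2$ by
$$f_j=\mu\chi_j\begin{bmatrix}\cos(D_s/\mu)\\ \sin(D_s/\mu)\end{bmatrix}\quad(j\text{ in block }n+s,\ 1\le s\le3n),\qquad f_{p+l}=\begin{bmatrix}b_l\\0\end{bmatrix}.$$
Each $f_j$ vanishes near $G_j$ and has bounded $C^2$ norm. The first formula is the Nash device with amplitude $\mu\chi_j$, and it satisfies $[f_j]=\mu^2[\chi_j]+\chi_j^2[D_s]$. Lemmas 4–7 therefore give
$$\sum_j[f_j]=\mu^2\sum_{j\text{ in blocks }n+1,\dots,4n}[\chi_j]+I+[z]=\kappa^2\Big(I+\sum_{a,b}K_{ab}[\phi_a,\phi_b]+[w]\Big).\tag{6}$$

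**The directions.** We add the $f_j$ to $U$ in increasing order of $j$. For each cluster of $\mathcal B_j$ we choose a linear isometry $\mathbb R^2\to\mathbb R^N$, and write $J_j(x)$ for the one chosen on the cluster of $x$. The product $J_jf_j$ is smooth, since $f_j$ vanishes near the grid. Let
$$V_j=U+\kappa^{-1}\sum_{l<j}J_lf_l.$$
We claim that on any box $Q$ of $\mathcal B_j$, the values of $V_j$ span at most $N-2$ dimensions.

First we bound the rank on $Q$ of the components of $U$ and of the earlier $f_l$.

- By (3), $U$ and $Z$ together contribute at most $3n+1$.
- By Lemmas 3(a) and 4, at most $3n+n$ of the earlier Nash devices are nonzero on $Q$. They contribute at most $8n$.
- If $j>p$, all but $n$ of the earlier $b_l$ equal $z_l$ on $Q$. The exceptions, $\Psi$ and $w$ contribute at most $n+50n+k$.

The rank is thus at most $k+62n+1$. This also bounds the dimension spanned by the values of the part of $V_j$ made up of $U$ and the terms for which $Q$ lies in a single cluster, because there $J_l$ is constant on $Q$. By Lemma 3(b), the remaining terms involve at most $2n$ clusters, so they add at most $4n$ dimensions. Since $k+66n+1\le N-2$, the claim follows.

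For the cluster of $Q$, choose an isometry whose image is orthogonal to $V_j(Q)$. Then $[V_j,J_jf_j]=0$ everywhere. Hence $W=\kappa^{-1}\sum_jJ_jf_j$ satisfies $[U+W]=[U]+\kappa^{-2}\sum_j[f_j]$. By (6) this is (4). The $C^2$ bound follows from that of the $f_j$. □

## 4 Dimension Reduction for Manifolds

**Theorem 2.** *Let $(M,g)$ be a closed smooth Riemannian manifold of dimension $d$, and let $m\ge1$ be an integer. There are a $C^1$ isometric embedding $\Phi:M\to\mathbb R^{144md}$ and a constant $C=C(M,g,m)$ such that, for all sufficiently small $t$:*

*a. In local coordinates, $|\nabla\Phi(x)-\nabla\Phi(x')|\le t\exp\big(C\log^{1/(m+1)}(1/t)\big)$ whenever $|x-x'|\le t$.*

*b. $\varepsilon_\Phi(t)\le t^2\exp\big(C\log^{1/(m+1)}(1/t)\big)$.*

We first treat metrics on $\mathbb R^n$ that are close to $I$, and then reduce the theorem to that case.

A family $\mathcal H$ of smooth symmetric matrix fields on $\mathbb R^n$ is *bounded* if it is bounded in $C^r$ for every $r$. For $\ell>0$ put
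$$\phi_a^\ell(x)=\phi_a(x/\ell),\qquad S_\ell u=\sum_a\phi_a^\ell\,u(\ell x_a).$$
The operator $S_\ell$ reproduces affine maps, so Taylor's theorem gives
$$\|\nabla^r(S_\ell u-u)\|\le C_n\,\ell^{2-r}\|\nabla^2u\|,\qquad r=0,1,2.\tag{7}$$

As in Regge calculus [17], we discretize a metric $h$ by its squared edge lengths. With $v_{ab}=\ell(x_a-x_b)$ and $\bar x_{ab}=\ell(x_a+x_b)/2$, let
$$h_\ell=-\frac12\sum_{a,b}\langle h(\bar x_{ab})v_{ab},v_{ab}\rangle\,[\phi_a^\ell,\phi_b^\ell].$$
By (2) and linearity, $h_\ell=h$ when $h$ is constant. In general the error is of second order after a change of variables.

**Lemma 8.** *Let $\mathcal H$ be bounded, with $h\ge I/2$ for all $h\in\mathcal H$. There are $\ell_0>0$ and constants $C_r$ such that for $h\in\mathcal H$ and $\ell\le\ell_0$ there is a diffeomorphism $\Xi=\mathrm{id}+X$ of $\mathbb R^n$ for which $E=\Xi^*h-h_\ell$ satisfies*
$$\|\nabla^rX\|+\|\nabla^rE\|\le C_r\,\ell^{2-r}\qquad(r\ge0).$$

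The proof appears in Appendix B. The next lemma is the counter described in the introduction.

**Lemma 9.** *For $n\ge1$ and $m\ge0$ there are $\vartheta_m\in(0,1/2]$ and $c_m\ge0$, with $c_m>0$ if $m\ge1$, such that the following holds. Put $\epsilon_m(q)=\exp(-c_mq^{m+1})$. Let $\mathcal H$ be bounded, with $\|h-I\|\le\vartheta_m$ for all $h\in\mathcal H$. Then there is $L$ such that every $h\in\mathcal H$ admits smooth maps $u_q:\mathbb R^n\to\mathbb R^{70nm}$, $q=0,1,2,\dots$, with*
$$\|u_q\|_{C^2}\le L^{q+1},\qquad \|[u_q]-h\|\le2\epsilon_m(q),\qquad \|u_{q+1}-u_q\|_{C^1}\le L\,\epsilon_m(q)^{1/2}.$$

*Proof.* For $m=0$ take $u_q=0$, $c_0=0$ and $\vartheta_0=1/2$. Let $m\ge1$ and assume the lemma for $m-1$.

**Constants.** Let $\eta$ be given by Theorem 1 for $k=70n(m-1)$. We will fix $\vartheta=\vartheta_m\le1/2$ in terms of $n$ and $\eta$ alone.

By Lemma 8 there is $B\ge1$ such that the fields
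$$h'(x)=I+\frac{E(\ell x)}{B\ell^2}\qquad(h\in\mathcal H,\ \ell\le\ell_0)$$
form a bounded family within $\vartheta_{m-1}$ of $I$. Let $L'$ be the constant that the induction hypothesis gives for this family. The constant $L\ge\max\{4,L',1/\ell_0\}$ is chosen last. Below, $C$ denotes constants independent of $L$, $q$ and $h\in\mathcal H$.

Put $L_q=L^{q+1}$, and define
$$\delta_0=1,\qquad \delta_{q+1}=\delta_q\,\epsilon_{m-1}(q)/L_q.$$
We construct $u_q$ so that
$$\|u_q\|_{C^2}\le L_q,\qquad \|h-[u_q]-\delta_qI\|\le\vartheta\delta_q.\tag{8}$$
The map $u_0=0$ satisfies (8). Given $u_q$, set
$$\ell=\frac{\sqrt{\vartheta\delta_q}}{L_q},\qquad \sigma^2=\delta_q-\delta_{q+1}-B\ell^2.$$
For large $L$ we have $\delta_q/2\le\sigma^2\le\delta_q$, and hence $\ell/\sigma\le1/L_q$. Let $\Xi$, $E$ and $h'$ be the objects associated with $h$ and this $\ell$.

**Interpolation.** Let $U=S_\ell u_q$. For adjacent pairs put
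$$K_{ab}=-\tfrac12\Big(\big\langle(h(\bar x_{ab})-\delta_qI)v_{ab},v_{ab}\big\rangle-|u_q(\ell x_a)-u_q(\ell x_b)|^2\Big).$$
By (2),
$$\sum_{a,b}K_{ab}[\phi_a^\ell,\phi_b^\ell]=h_\ell-\delta_qI-[U].\tag{9}$$
Apply (1) to the segment from $\ell x_b$ to $\ell x_a$. Using (8) and the midpoint rule for $h$, we get
$$|K_{ab}|\le C_n\ell^2\big(\vartheta\delta_q+L_q^2\ell^2+\|\nabla^2h\|\ell^2\big)\le3C_n\vartheta\delta_q\ell^2,$$
provided $L^2\ge\|\nabla^2h\|$. Here $C_n$ depends only on $n$. Fix $\vartheta\le\eta/(6C_n)$. Then $|K_{ab}|\le\eta\sigma^2\ell^2$.

**The recursive call.** Let $u'_q$ be the $q$-th map that the induction hypothesis gives for $h'$, and put $w=(\sqrt B\,\ell/\sigma)\,u_q'$. For large $L$,
$$\|w\|_{C^2}\le\sqrt B\,(L'/L)^{q+1}\le\eta.$$
Moreover,
$$\sigma^2[w](x/\ell)=B\ell^2I+E(x)+R(x),\qquad \|R\|\le2B\ell^2\epsilon_{m-1}(q)\le B\delta_{q+1}/L.\tag{10}$$

**The exact repair.** Apply Theorem 1 to the map $U(\ell\,\cdot)/(\sigma\ell)$, the coefficients $K_{ab}/(\sigma\ell)^2$, and $w$. With the resulting $W$, put $\tilde u(x)=U(x)+\sigma\ell\,W(x/\ell)$. By (4), (9) and (10),
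$$[\tilde u]=h_\ell-\delta_qI+\sigma^2I+B\ell^2I+E+R=\Xi^*h-\delta_{q+1}I+R.$$
Define $u_{q+1}=\tilde u\circ\Xi^{-1}$. Since $\|\nabla\Xi^{-1}-I\|\le C\ell\le C/L$, for large $L$ we have
$$\|h-[u_{q+1}]-\delta_{q+1}I\|\le C\delta_{q+1}/L\le\vartheta\delta_{q+1}.$$

We have $\sigma\le L_q\ell/\sqrt\vartheta$. So (7) and the bound on $W$ give $\|\nabla^r(\tilde u-u_q)\|\le CL_q\ell^{2-r}$ for $r\le2$. The formula for $[\tilde u]$ gives $\|\nabla\tilde u\|\le C$, and Lemma 8 gives $\|\nabla^r(\Xi^{-1}-\mathrm{id})\|\le C\ell^{2-r}$ for $r\le2$. By the chain rule,
$$\|\nabla^r(u_{q+1}-u_q)\|\le CL_q\ell^{2-r},\qquad r=0,1,2.$$
For large $L$ this proves (8) for $q+1$. It also gives $\|u_{q+1}-u_q\|_{C^1}\le C\delta_q^{1/2}\le L\delta_q^{1/2}$.

**The rate.** Since $L\ge4$,
$$\log(1/\delta_q)\ge\sum_{s<q}\big(s+1+c_{m-1}s^m\big)\ge c_mq^{m+1}$$
for some $c_m>0$. For $m=1$ this comes from the terms $s+1$, and for $m\ge2$ it uses $c_{m-1}>0$. Thus $\delta_q\le\epsilon_m(q)$, and the lemma follows. □

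*Proof of Theorem 2.* Let $n=2d$. By Whitney's theorem [19] there is a smooth embedding $F:M\to\mathbb R^n$. Scale it so that $g-2[F]$ is positive definite.

By the Nash-Kuiper theorem [12, 14], every closed Riemannian $d$-manifold has a $C^1$ isometric embedding in $\mathbb R^{2d}$. Apply this to the metric $g-2[F]$, and approximate the result in $C^1$ by a smooth map $F'$. We may assume that the smooth tensor $g-2[F]-[F']$ has norm at most $\vartheta_m$ relative to $[F]$.

Extend this tensor from $F(M)$ to $\mathbb R^n$ as follows: let it vanish on normal vectors, keep it constant along short normal segments, and multiply by a cutoff. Adding $I$ gives a smooth metric $h$, equal to $I$ outside a compact set, with
$$\|h-I\|\le\vartheta_m,\qquad F^*h=g-[F]-[F'].$$

Apply Lemma 9 to $\mathcal H=\{h\}$. The maps $u_q$ converge in $C^1$ to a map $u$ with $[u]=h$. For $|x-x'|\le t$ and every $q$,
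$$|\nabla u(x)-\nabla u(x')|\le CL^{q+1}t+C\epsilon_m(q)^{1/2}.$$
Take $q=\lceil(2c_m^{-1}\log(1/t))^{1/(m+1)}\rceil$, so that $\epsilon_m(q)^{1/2}\le t$. The right side is then at most $t\exp(C\log^{1/(m+1)}(1/t))$.

The map $\Phi=(F,F',u\circ F)$ is injective, induces $g$, and has $4d+140md\le144md$ coordinates. This proves (a).

For (b), note that $|\Phi(x)-\Phi(x')|\le d_g(x,x')$, because $\Phi$ preserves lengths. Apply (1) to the coordinate segment from $x$ to $x'$. The first term is at least $d_g(x,x')^2$. The second is at most $|x-x'|^2$ times the square of the modulus in (a). This gives (b) after enlarging $C$. □

## 5 A Lower Bound Below Quadratic Dimension

**Theorem 3.** *Let $M$ be a closed smooth manifold of dimension $d$, and let $N<d(d-1)/6$. There is a $C^2$-open and $C^\infty$-dense set of smooth metrics $g$ on $M$ with the following property. For every map $\Phi:M\to\mathbb R^N$ there is $c>0$ such that*
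$$\varepsilon_\Phi(t)\ge c\,t^2\log(1/t)$$
*for all sufficiently small $t$.*

The proof starts from the classical dimension count for the Gauss equations (see [3]). We use these equations in weak form, as is done for rigidity in [6], to show that $\Phi$ is far from quadratic at every scale. We then add the contributions of the scales, as in the $L^2$ case of Dorronsoro's theorem [7].

*Proof.* Work in a fixed chart. For a symmetric matrix field $h$ let
$$\mathcal R(h)_{ijkl}=\tfrac12\big(\partial_{jk}h_{il}+\partial_{il}h_{jk}-\partial_{jl}h_{ik}-\partial_{ik}h_{jl}\big).$$
For smooth $u$, differentiation gives
$$\mathcal R([u])=\mathcal G(\nabla^2u),\qquad \mathcal G(H)_{ijkl}=\langle H_{ik},H_{jl}\rangle-\langle H_{il},H_{jk}\rangle.\tag{11}$$

As $h$ ranges over quadratic fields, $\mathcal R(h)$ ranges over the space of algebraic curvature tensors, which has dimension $d^2(d^2-1)/12$. The image $\mathcal Z$ of $\mathcal G$ is semialgebraic, of dimension at most $Nd(d+1)/2$. This is smaller, so $\overline{\mathcal Z}$ is nowhere dense. For a fixed point $x_0$, the condition $\mathcal R(g)(x_0)\notin\overline{\mathcal Z}$ is therefore open and dense.

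Fix such a metric. Choose a cube $Q_0$ about $x_0$ on which $\mathcal R(g)$ takes values in a ball at positive distance from $\mathcal Z$.

Let $u$ denote $\Phi$ in the chart. Since $\varepsilon_\Phi$ is nondecreasing, there is nothing to prove unless $\varepsilon_\Phi(t)\to0$. In that case $u$ is locally Lipschitz, and $[u]=g$ almost everywhere.

**One scale.** Let $Q\subset Q_0$ be a cube of side $s$. Let $\varphi\ge0$ be a fixed bump function rescaled to $Q$, with integral one. For a matrix field $F$ on $Q$, let $\Pi F$ be the affine field with the same values of $\int\varphi F$ and $\int\varphi\nabla F$, derivatives being distributional. Then $\Pi$ is a projection on $L^2(Q)$ whose norm is independent of $s$.

The tensor $H=\int\varphi\nabla^2u$ is symmetric, so $\Pi\nabla u=\nabla v$ for a quadratic polynomial $v$ with Hessian $H$. Put $e=u-v$. Then $g=[v]+2[v,e]+[e]$ and $\int\varphi\nabla^2e=0$.

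By polarizing (11) and approximating $e$ by smooth maps, the distribution $\mathcal R([v,e])$ is a linear function of $\nabla^2e$ with constant coefficients. Its integral against $\varphi$ is therefore zero. Integrating by parts twice,
$$c\le\Big|\int\varphi\,\mathcal R(g)-\mathcal G(H)\Big|=\Big|\int\varphi\,\mathcal R([e])\Big|\le\frac{C}{s^2|Q|}\int_Q|\nabla e|^2.$$
Since $\nabla e=(\mathrm{id}-\Pi)\nabla u$, we conclude that
$$\inf_{F\text{ affine}}\int_Q|\nabla u-F|^2\ge c\,s^2|Q|.\tag{12}$$

**All scales.** Let $f=\zeta u$, where $\zeta$ is a smooth cutoff supported in the chart and equal to 1 on $Q_0$. Split $f$ into its frequencies below and above $1/s$. Sum (12) over the dyadic subcubes of $Q_0$ of side $s$, applying the second-order Poincaré inequality to the gradient of the low-frequency part. This gives
$$c\,s^2\le\int\min\{1,s^4|\lambda|^4\}\,|\lambda|^2|\hat f(\lambda)|^2\,d\lambda.$$
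Divide by $s^2$ and sum over the dyadic sides $s\ge t$. Since
$$\sum_{s\ge t}s^{-2}\min\{1,s^4|\lambda|^4\}\le C\min\{t^{-2},|\lambda|^2\},$$
we obtain, for small $t$,
$$c\,t^2\log(1/t)\le\int\min\{1,t^2|\lambda|^2\}\,|\lambda|^2|\hat f(\lambda)|^2\,d\lambda.\tag{13}$$

**Chords.** Identity (1) holds for $u$ on almost every segment $[x,x+te_i]$. A coordinate segment has bounded acceleration, so the first term on the right of (1) equals $d_g(x,x+te_i)^2+O(t^4)$. Hence the variance of $\partial_iu$ along the segment is at most $C(\varepsilon_\Phi(Ct)+t^2)$. The same bound holds for $\partial_if=\zeta\,\partial_iu+u\,\partial_i\zeta$. Integrating over $x$ and using Plancherel's theorem,
$$\int\Big(1-\frac{\sin^2(t\lambda_i/2)}{(t\lambda_i/2)^2}\Big)\lambda_i^2\,|\hat f(\lambda)|^2\,d\lambda\le C\big(\varepsilon_\Phi(Ct)+t^2\big).$$
Sum over $i$. Considering the largest coordinate of $\lambda$ shows that the sum on the left is at least a constant times the right side of (13). For small $t$ the term $Ct^2$ is absorbed, and rescaling $t$ completes the proof. □

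## A Proof of Lemma 6

We build the functions of Section 2.2 from linear combinations and functions of one variable, and supply a complement for each step.

**Gates.** Let $\Gamma:\mathbb R\to\mathbb R$ be smooth with bounded derivatives. Put
$$A_\Gamma=1+\|\Gamma'\|,\qquad \tilde\Gamma(s)=\int_0^s\sqrt{A_\Gamma^2-\Gamma'^2}.$$
The *gate* $(\Gamma,f)$ has input $f$ and outputs $\Gamma(f)$ and $\tilde\Gamma(f)$. These satisfy
$$[\Gamma(f)]+[\tilde\Gamma(f)]=A_\Gamma^2[f].\tag{14}$$

Fix a compactly supported smooth $\Sigma$ equal to $s^2/4$ on a long enough interval. Each product $ff'$ below then equals $\Sigma(f+f')-\Sigma(f-f')$. For $j\le p$ we use the following gates:

1. The gates $(\psi_j,x_i)$, for $1\le i\le n$.
2. The gates with $\Gamma=\cos\Theta$ and $\Gamma=\sin\Theta$, on the input $\sum_i\psi_j(x_i)$.
3. The two gates $(\Sigma,f\pm f')$ for each of the products $\rho_j\cdot\sin\theta_j$, $\rho_j\cdot\cos\theta_j$ and $\chi_j\cdot\chi_j$, and also for $\xi_i\cdot\chi_j^2$ if $j$ is in block $i$ with $1\le i\le n$.

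Let $\mathcal V$ be the span of $1$, the $x_i$, the $y_i$, the periodizations of the $\beta_P$ of block 0, and all gate outputs. This is a finite-dimensional space of functions with periodic gradients.

**Complements.** Call $f\in\mathcal V$ *dominated* if $A'I-[f]=[Z]$ for some constant $A'$ and some map $Z$ with components in $\mathcal V$. The functions $1$ and $x_i$ are dominated. Dominated functions form a vector space, because $[f+f']=2[f]+2[f']-[f-f']$. By (14), a gate with a dominated input has dominated outputs. Hence all $\chi_j$ and $\chi_j^2$ are dominated.

Over block 0 we have $\sum_P[\beta_P]=\sum_j[\chi_j^2]$ and $\sum_P\beta_P=1$. As in (2),
$$[y_i]=-\frac12\sum_{P,P'}(x_{P,i}-x_{P',i})^2\,[\beta_P,\beta_{P'}].$$
By Lemma 5, $\sum_P[\beta_P]-\Delta^{-1}[y_i]$ is induced by a map with components in $\mathcal V$. So $y_i$ is dominated. It follows that $\xi_i$ and the products $\xi_i\chi_j^2$ in item 3 are dominated too. Finally,
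$$\sum_a[\phi_a]=\sum_{j\text{ in block }0}[\chi_j^2]+2\sum_{i=1}^n\ \sum_{j\text{ in block }i}[\xi_i\chi_j^2].$$
Thus the identity of Lemma 6 holds for some $A$ and some map $\Psi_0$ with components in $\mathcal V$.

**Rank.** Fix a point $x$. We bound the dimension of the space of germs of $\mathcal V$ at $x$.

Affine functions contribute $n+1$. Each cover of block 0 has at most one $\beta_P$ with a nonzero germ at $x$. These germs span those of the $y_i$ and of the periodizations, and contribute another $n+1$.

All but $n$ gates of type 1 have affine outputs near $x$. All but $2n$ gates of type 2 have constant inputs near $x$.

For type 3, call $j$ *active* if the wall of $\mathcal B_j$ contains $x$. There are at most $n$ active indices. Set these aside, together with the first inactive index of each block that has an active one. This sets aside at most $2n$ indices, and hence at most $16n$ gates. For every other $j$, near $x$ we have $\theta_j=0$, and $\rho_j=\chi_j$ is the constant 0 or 1. The inputs of its gates are then constant, or equal to one of the $3n$ functions $\xi_i$, $\xi_i\pm1$.

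Up to repetitions and affine functions, the gates therefore contribute at most $2(n+2n+16n+3n)=44n$ germs. The total dimension is at most $46n+2\le48n$.

Since $\mathcal V$ is finite-dimensional, its rank is at most $48n$ on a neighborhood of $x$. Since it is invariant under integer translations, compactness gives $r_0>0$ such that this holds on every cube of side $r_0$.

**Boundedness.** The map $\Psi_0$ is the sum of a linear map and a periodic one. After a rotation of the target, at most $n$ components have a nonzero linear part. Replace each such component $f$ by $(\cos f,\sin f)$. This preserves the induced metric and raises the rank by at most $2n$. The resulting map $\Psi$ is bounded with all its derivatives. □

## B Proof of Lemma 8

In this proof, $O(\ell^s)$ denotes a field whose derivatives of order $r$ are at most $C_r\ell^{s-r}$ for all $r\ge0$, uniformly over $\mathcal H$ and $\ell\le1$.

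For $z\in\mathbb R^n$ define a quadratic map $Q_z:\mathbb R^n\to\mathbb R^n$ by
$$Q_z(v)_k=\frac14\sum_{i,j}\big(\partial_ih_{jk}+\partial_jh_{ik}-\partial_kh_{ij}\big)(z)\,v_iv_j.$$
It satisfies $\nabla Q_z(v)+\nabla Q_z(v)^T=\sum_iv_i\,\partial_ih(z)$. Put
$$Y(x)=\sum_a\phi_a^\ell(x)\,Q_x(\ell x_a-x),\qquad X=h^{-1}Y.$$
Both fields are $O(\ell^2)$. In particular $\|\nabla X\|\le C\ell$, so $\Xi=\mathrm{id}+X$ is a diffeomorphism for small $\ell$. Expanding,
$$\Xi^*h=(I+\nabla X)^Th(x+X)(I+\nabla X)=h+\nabla Y+\nabla Y^T+O(\ell^2).\tag{15}$$

We show that $h_\ell$ has the same expansion. Fix $z$ and work on the ball of radius $\ell$ about it. Let $f(x)=Q_z(x-z)$. The first-order Taylor polynomial of $h$ at $z$ is
$$h^1=h(z)+\nabla f+\nabla f^T.$$
Both $h-h^1$ and $(h-h^1)_\ell$ are $O(\ell^2)$ on the ball.

Since $f$ is quadratic, $\nabla f(\bar x_{ab})v_{ab}=f(\ell x_a)-f(\ell x_b)$. The polarized form of (2), together with $S_\ell x=x$, gives
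$$(h^1)_\ell=h(z)+\nabla S_\ell f+(\nabla S_\ell f)^T.$$
Because $S_\ell$ reproduces affine maps,
$$S_\ell f-f=\sum_a\phi_a^\ell\,Q_z(\ell x_a-x)=Y+O(\ell^3).$$
Hence $h_\ell=h+\nabla Y+\nabla Y^T+O(\ell^2)$ on the ball, with constants independent of $z$. Comparing with (15) gives $E=O(\ell^2)$. □
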